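# A Short Proof of the Nonexistence of Convex, Calibrated Surrogate Losses for Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider surrogate losses for ranking problems in which the items are sorted by predicted scores. Calauzènes, Usunier and Gallinari proved that no convex loss of this kind is calibrated with respect to the Average Precision, the Expected Reciprocal Rank or the Pairwise Disagreement. Their proof goes through a characterization of calibration, obtained from three lemmas and a continuity theorem for Bayes risks. We replace this whole step by a few lines that rest on the nonnegativity of the loss. One calculation then settles the first two metrics together, and a preference cycle settles the third. The proof uses no external result, adds no assumption on the loss, and covers every number of items $n\ge 3$ and every relevance scale.

## 1 Introduction

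Ranking metrics are piecewise constant functions of the predicted scores, so learning algorithms usually minimize a convex surrogate loss in their place. Such a loss is calibrated when scores that nearly minimize its expectation always produce an optimal ranking. Duchi et al. [4] showed that many convex losses are not calibrated for the Pairwise Disagreement (PD), and conjectured that none is. Calauzènes, Usunier and Gallinari [3] proved the conjecture, together with the same statement for the Average Precision (AP) and the Expected Reciprocal Rank (ERR).

The main difficulty is that calibration provides only one inclusion. Near-optimal scores must induce optimal rankings, but the definition does not ask them to induce more than one. To obtain the reverse inclusion, the authors of [3] introduce the infimum of the surrogate risk over the scores compatible with each ranking, and restate calibration in terms of these $n!$ functions. They show that the minimizing rankings are stable under perturbation, using Wijsman's continuity theorem [9]. They then isolate each ranking with the rearrangement inequality.

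Later work has strengthened the result by developing more theory. Ramaswamy and Agarwal [7] proved that convex calibrated losses for the PD and the AP need a prediction space of dimension quadratic in the number of items. This excludes score-based losses for these two metrics when there are enough items. Finocchiaro et al. [5] gave a shorter proof of the underlying general bound, for losses whose risks attain their infimum. Calauzènes and Usunier [2] characterized the ranking metrics that admit a convex calibrated loss in terms of sorting by expected utility.

Our contribution is a direct proof of the theorem of [3]. Its key observation is that adding weight to a feedback can only increase a nonnegative surrogate risk. A score vector with low risk after such a perturbation therefore had low risk before it. With this inequality, the auxiliary functions and the stability argument are no longer needed. Since it is enough to control the top item, neither is the rearrangement inequality. We also treat all numbers of items and all relevance scales, whereas the examples of [3] are written for three items and binary relevance.

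We keep three ideas from [3]: perturbing the distribution to choose among optimal rankings, finding a tie on a segment of scores, and the two relevance vectors used for the AP and the ERR. Selecting minimizers with a small nonnegative penalty is a standard device in optimization, known as Tikhonov regularization or the viscosity method [1]. A related perturbation argument, based on the continuity of the minimizer of a strongly convex loss, appears in [6]. Our example for the PD is the classical Condorcet cycle.

Section 2 sets up the problem. Section 3 derives a necessary condition for the existence of a convex calibrated loss, and Section 4 shows that the three metrics violate it, which completes the proof. After the conclusion, Section 6 recovers the characterization of calibration of [3] as a by-product.

**Notation** We write $[n]=\{1,\dots,n\}$ for the set of items and $\mathfrak S_n$ for its permutations, called rankings. In a ranking $\sigma$, the item at rank $k$ is $\sigma(k)$, and rank $1$ is the top. Score vectors are written in bold, as in $\mathbf s=(s_1,\dots,s_n)$.

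## 2 Ranking Framework

The setting is that of [3]. We recall it, then describe the steps of the proof.

### 2.1 Metrics and Surrogate Losses

Fix $n\ge3$ and a finite feedback space $\mathcal Y$. An *evaluation metric* is a function $r:\mathcal Y\times\mathfrak S_n\to\mathbb R$ to be minimized. Table 1 defines the three metrics under study. The AP and the ERR are gains, so for them $r$ is the negative of the formula shown.

Table 1: The three evaluation metrics.

| METRIC | FEEDBACK SPACE | FORMULA |
|---|---|---|
| AP | $\{0,1\}^n$ | $\frac{1}{\sum_i y_i}\sum_{k=1}^n\frac{y_{\sigma(k)}}{k}\sum_{m=1}^k y_{\sigma(m)}$ |
| ERR | $\{0,\dots,Y\}^n$, $Y\ge1$ | $\sum_{k=1}^n\frac{g_k}{k}\prod_{m=1}^{k-1}(1-g_m)$, with $g_k=\frac{2^{y_{\sigma(k)}}-1}{2^Y}$ |
| PD | directed acyclic graphs on $[n]$ | number of edges $i\to j$ of $y$ with $\sigma^{-1}(i)>\sigma^{-1}(j)$ |

A score vector $\mathbf s\in\mathbb R^n$ *induces* the rankings in the nonempty set
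$$\operatorname{arg\,sort}(\mathbf s)=\{\sigma\in\mathfrak S_n : s_{\sigma(1)}\ge\dots\ge s_{\sigma(n)}\},$$
and the prediction is drawn uniformly from this set.

A *surrogate loss* is a function $\ell:\mathcal Y\times\mathbb R^n\to[0,\infty)$. As in [3], this covers every loss that is bounded below, after adding a constant. The loss is *convex* if each $\ell(y,\cdot)$ is convex.

### 2.2 Outline of the Proof

The general part of the argument needs one property of the metric:

**(T)** For each item $i$ there is a feedback $y^i$ such that the minimizers of $r(y^i,\cdot)$ are exactly the rankings with $i$ on top.

For the AP and the ERR, $y^i$ is the $i$-th unit vector. For the PD, it is the graph whose edges are the $i\to j$ with $j\ne i$. When $i$ has rank $k$, the formulas of Table 1 give $1/k$, $2^{-Y}/k$ and $k-1$ respectively, so (T) holds in all three cases.

Suppose that each of two items $i$ and $j$ is on top of some optimal ranking. Giving a little extra weight to $y^i$, or to $y^j$, yields near-optimal scores with either item on top. Convexity then yields near-optimal scores in which the two items are tied, and every way of breaking the tie must be optimal. For each metric, we exhibit a distribution for which this is impossible.

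## 3 A Necessary Condition for Convex Calibration

We first put the definition of calibration in a convenient form. We then prove the perturbation lemma and combine it with convexity.

### 3.1 The Definition of Calibration

A *weighting* is a nonzero function $p:\mathcal Y\to[0,\infty)$, that is, a positive multiple of a probability distribution. We denote the unit mass at $y$ by $p_y$. The inner risks
$$L(p,\mathbf s)=\sum_{y\in\mathcal Y}p(y)\,\ell(y,\mathbf s),\qquad R(p,\sigma)=\sum_{y\in\mathcal Y}p(y)\,r(y,\sigma)$$
are linear in $p$. Let $\underline L(p)=\inf_{\mathbf s}L(p,\mathbf s)$, which need not be attained. Let $\mathcal A_r(p)=\arg\min_\sigma R(p,\sigma)$ be the set of *optimal rankings*, and let $R'(p,\mathbf s)$ be the average of $R(p,\sigma)$ over $\sigma\in\operatorname{arg\,sort}(\mathbf s)$.

**Definition 1** ([8], as used in [3]). *The loss $\ell$ is $r$-calibrated if, for every probability distribution $p$ and every $\varepsilon>0$, there is $\delta>0$ such that for all $\mathbf s$,*
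$$L(p,\mathbf s)<\underline L(p)+\delta\ \Rightarrow\ R'(p,\mathbf s)<\min_\sigma R(p,\sigma)+\varepsilon .$$

The function $R'(p,\cdot)$ takes finitely many values. For small $\varepsilon$, the inequality on the right thus says that every ranking induced by $\mathbf s$ is optimal. Rescaling $p$ rescales $L$ and preserves $\mathcal A_r(p)$. Hence $\ell$ is $r$-calibrated if and only if every weighting $p$ has a threshold $c>\underline L(p)$ such that for all $\mathbf s$,
$$L(p,\mathbf s)<c\ \Rightarrow\ \operatorname{arg\,sort}(\mathbf s)\subseteq\mathcal A_r(p). \tag{1}$$

### 3.2 Choosing among Optimal Rankings

The following lemma does not require convexity.

**Lemma 2.** *Let $\ell$ be $r$-calibrated, and let $p$ and $q$ be weightings with a common optimal ranking. For every $c>\underline L(p)$, there is $\mathbf v\in\mathbb R^n$ with $L(p,\mathbf v)<c$ and $\operatorname{arg\,sort}(\mathbf v)\subseteq\mathcal A_r(q)$.*

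*Proof.* Choose $\mathbf u$ with $L(p,\mathbf u)<c$, then $t>0$ so small that $L(p,\mathbf u)+tL(q,\mathbf u)<c$. Thus $\underline L(p+tq)<c$. We can therefore choose $\mathbf v$ such that $L(p+tq,\mathbf v)$ is below both $c$ and the threshold of $p+tq$ in (1). Then
$$L(p,\mathbf v)\le L(p+tq,\mathbf v)<c\qquad\text{and}\qquad\operatorname{arg\,sort}(\mathbf v)\subseteq\mathcal A_r(p+tq)\subseteq\mathcal A_r(q).$$
The first inequality holds because $\ell\ge0$. The last inclusion holds because $R(p,\cdot)$ and $tR(q,\cdot)$ have a common minimizer, so every minimizer of their sum minimizes both. $\square$

### 3.3 The Effect of Convexity

We say that two rankings *differ by an adjacent swap of $i$ and $j$* if these items have consecutive ranks in one of them, and exchanging them gives the other.

**Theorem 3.** *Suppose that $r$ satisfies (T) and has a convex, $r$-calibrated surrogate loss. Let $p$ be a weighting, and let $i\ne j$ be items, each of which is on top of some ranking in $\mathcal A_r(p)$. Then $\mathcal A_r(p)$ contains two rankings that differ by an adjacent swap of $i$ and $j$.*

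*Proof.* Take a threshold $c$ for $p$ as in (1). By (T), the weightings $p$ and $p_{y^i}$ have a common optimal ranking. Lemma 2 gives a vector $\mathbf v$ with $L(p,\mathbf v)<c$ that puts $i$ on top, so $v_i\ge v_j$. In the same way, there is $\mathbf v'$ with $L(p,\mathbf v')<c$ and $v'_i\le v'_j$.

Some point $\mathbf s$ of the segment from $\mathbf v$ to $\mathbf v'$ has $s_i=s_j$, and $L(p,\mathbf s)<c$ by convexity. Since tied items can be listed in any order, $\mathbf s$ induces two rankings that differ by an adjacent swap of $i$ and $j$. Both are optimal by (1). $\square$

## 4 Nonexistence Results

We can now prove the main result of [3].

**Corollary 4.** *For every $n\ge3$ and $Y\ge1$, none of the PD, the AP and the ERR admits a surrogate loss that is both convex and calibrated.*

*Proof.* For each metric, we give a weighting and two items that contradict Theorem 3.

*The PD.* Give weight $1$ to each of the one-edge graphs $1\to2$, $2\to3$ and $3\to1$. The risk of a ranking is the number of these edges that it violates, which is at least one. Rankings that begin with $(1,2,3)$ or $(2,3,1)$ violate exactly one, so items $1$ and $2$ are each on top of an optimal ranking. But an adjacent swap of $1$ and $2$ changes the risk by exactly one, so it cannot join two optimal rankings.

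*The AP and the ERR.* We use the feedbacks $y=(1,1,0,\dots,0)$ and $y^3=(0,0,1,0,\dots,0)$. Given a ranking, let $a<b$ be the two ranks occupied by items $1$ and $2$, and let $k$ be the rank of item $3$. With $\rho=2^{-Y}$, Table 1 gives
$$\mathrm{AP}(y)=\frac12\Big(\frac1a+\frac2b\Big),\quad\mathrm{AP}(y^3)=\frac1k,\qquad\mathrm{ERR}(y)=\rho\Big(\frac1a+\frac{1-\rho}b\Big),\quad\mathrm{ERR}(y^3)=\frac\rho k .$$
Set $\lambda=2$ for the AP and $\lambda=1-\rho$ for the ERR, and let $w=(3+\lambda)/4$. Take $p=2p_y+wp_{y^3}$ for the AP and $p=(p_y+wp_{y^3})/\rho$ for the ERR. In both cases, the optimal rankings are those that maximize
$$V=\frac1a+\frac\lambda b+\frac wk .$$
Since $V$ is strictly decreasing in $a$, $b$ and $k$, an optimal ranking has items $1,2,3$ in its first three ranks. For such rankings, $V$ depends only on $k$, with values
$$V_1=\frac12+\frac\lambda3+w,\qquad V_2=1+\frac\lambda3+\frac w2,\qquad V_3=1+\frac\lambda2+\frac w3 .$$
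The choice of $w$ gives
$$V_1-V_2=V_3-V_2=\frac{\lambda-1}{8}.$$

For the ERR, $\lambda<1$, so the optimal rankings are those that begin with $(1,3,2)$ or $(2,3,1)$. Items $1$ and $2$ can each be on top, but they are never adjacent.

For the AP, $\lambda>1$, so the optimal values of $k$ are $1$ and $3$. Items $1$ and $3$ can each be on top, but an adjacent swap of these items changes $k$ by one, so it cannot join two optimal rankings. $\square$

**Remark 1.** After normalization, our weighting for the AP gives probability $5/13$ to $y^3$, which is the value used in [3]. The common formula shows that the two metrics fail for opposite reasons. Relative to the first relevant item, the AP gives the second one a larger coefficient ($\lambda>1$), and the ERR gives it a smaller one ($\lambda<1$).

## 5 Conclusion

The nonexistence of convex calibrated losses for the AP, the ERR and the PD follows from the inequality $L(p,\cdot)\le L(p+tq,\cdot)$, one use of convexity on a segment, and two small examples. The argument never needs to control how the minimizers of the surrogate risk vary with the distribution, or even to know that they exist. Lemma 2 uses nothing specific to sorting, so it may also shorten nonexistence proofs for other prediction problems with a fixed decoding rule.

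## 6 Proof of the Characterization of Calibration

This section is not needed for Corollary 4. It shows that Lemma 2 also yields the intermediate theorem of [3], which assumes the following stronger form of (T):

**(A)** There are numbers $\beta_1<\dots<\beta_n$ and feedbacks $y^1,\dots,y^n$ such that $r(y^i,\sigma)=\beta_{\sigma^{-1}(i)}$ for all $i$ and $\sigma$.

**Theorem 5** ([3, Theorem 2]). *Under (A), a surrogate loss is $r$-calibrated if and only if every weighting $p$ has a threshold $c>\underline L(p)$ such that*
$$\bigcup_{\mathbf s\,:\,L(p,\mathbf s)<c}\operatorname{arg\,sort}(\mathbf s)=\mathcal A_r(p).$$

*Proof.* The equality implies (1), and hence calibration.

Conversely, let $\ell$ be calibrated and take $c$ as in (1), so that the union is contained in $\mathcal A_r(p)$. Given $\sigma\in\mathcal A_r(p)$, define
$$q_m=\sum_{k=1}^m p_{y^{\sigma(k)}}\qquad\text{and}\qquad q=\sum_{m=1}^n q_m .$$
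By (A), every ranking $\tau$ satisfies $R(q_m,\tau)\ge\beta_1+\dots+\beta_m$. Equality holds exactly when $\tau$ and $\sigma$ have the same set of items in their first $m$ ranks. Only $\tau=\sigma$ achieves equality for all $m$, so $\mathcal A_r(q)=\{\sigma\}$. Lemma 2 now gives $\mathbf v$ with $L(p,\mathbf v)<c$ and $\operatorname{arg\,sort}(\mathbf v)=\{\sigma\}$, so $\sigma$ belongs to the union. $\square$
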